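# Distribution-Free Consistency of Sequential Pattern Classification Procedures Based on Trigonometric Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sequential trigonometric series classifier, with sines and cosines entering in pairs, is studied without assuming that densities exist. If its frequency sets are nested, then consistency for all distributions is possible only in dimension one and requires a number of terms that is both $o(n)$ and $n^{1-o(1)}$, whatever the ordering of the frequencies. On the circle, a concave truncation sequence gives such consistency if and only if $N(n)/n\to0$ and $N(2n)/N(n)\to2$. Thus growth like $n/\log n$ succeeds and every power of $n$ fails. Among truncation radii that satisfy a balance condition but need not be monotone, a distribution-free choice exists for Euclidean balls in every dimension, and for cubes exactly in dimensions one and two.**

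## I. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$, where $Y=\pm1$ and $X$ has an arbitrary distribution $\mu$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $e_k(x)=e^{2\pi\mathrm i k\cdot x}$. Choose finite sets $A_n\subset\mathbb Z^d$ with $0\in A_n=-A_n$, such that each $k$ belongs to all but finitely many of them. The empirical decision function

$$S_n(x)=\frac1n\sum_{i=1}^nY_iD_i(x-X_i),\qquad D_i=\sum_{k\in A_i}e_k,\tag{1}$$

assigns $x$ to class $+1$ if $S_n(x)\ge0$ and to class $-1$ otherwise. It is obtained from $S_{n-1}$ and the newest observation alone. This is the procedure of Rutkowski [11], in the form given in his concluding section, for the trigonometric system.

Let $L_n$ be its probability of error given the sample, and let $L^*$ be the Bayes risk. We call the procedure *weakly distribution-free* if $EL_n\to L^*$ for every distribution of $(X,Y)$. It is *strongly distribution-free* if, for every distribution, $L_n\to L^*$ with probability one.

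Rutkowski showed that the Haar version of (1) is consistent for all class densities. The later results on series classifiers known to us, such as [5], [6], [12] and [2, ch. 17], also assume densities. Distribution-free consistency goes back to Stone [13]. It has been established for nonnegative kernels [3], [4] and for semi-recursive kernel and partitioning estimates [7]. Those theorems do not cover (1), since the kernels $D_i$ change sign and have unbounded $L^1$ norms.

The recursion, however, averages these kernels. The mean of $S_n$ is governed by

$$K_n=\frac1n\sum_{i=1}^nD_i=\sum_km_n(k)e_k,\qquad m_n(k)=\frac{\#\{i\le n:k\in A_i\}}n.\tag{2}$$

For $d=1$ and $A_n=\{|k|<n\}$ this is the nonnegative Fejér kernel, but then the variance does not vanish. In this correspondence we ask whether some truncation supplies enough positivity and enough averaging at the same time.

Theorem 1 gives an exact criterion on the circle under the balance condition (3) below, and its corollary makes the criterion explicit for concave truncations. Theorem 2 treats all nested sets $A_n$, with no further assumption. It shows that they must grow almost linearly and that they always fail for $d\ge2$. Theorem 3 shows that balanced nonmonotone truncations can escape both restrictions, and relates their existence to Schoenberg's problem on positive definite functions of a norm.

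We use the following terms. A truncation is *nested* if $A_1\subset A_2\subset\cdots$. It is *balanced* if $A_n=\{k:\|k\|\le N(n)\}$, for a norm on $\mathbb R^d$ and real radii $N(n)\to\infty$, and

$$\liminf_{n\to\infty}\frac1{nM_n}\sum_{i=1}^nN(i)>0,\qquad M_n=\max_{i\le n}N(i).\tag{3}$$

Nondecreasing radii with $N(2n)=O(N(n))$ satisfy (3).

The norms $\|\cdot\|_p$ refer to Lebesgue measure, $|\cdot|$ is the maximum norm (on the torus, the corresponding distance from $0$), and $u^-=\max(-u,0)$. The letters $c,C$ denote positive constants independent of $n$. Note that $0\le m_n\le1$, $m_n(k)\to1$ for each $k$, and $\|K_n\|_1=1+2\|K_n^-\|_1$. For every distribution, $Z_n=S_n-ES_n$ satisfies

$$E\|Z_n\|_2^2\le n^{-2}\sum_{i=1}^n|A_i|.\tag{4}$$

## II. A Sufficient Condition

Splitting the integral at $|x_1|=r$, applying the Schwarz inequality and optimizing in $r$ gives the Carlson–Beurling inequality

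$$\|P\|_1^2\le C\|P\|_2\,\|(1-e^{2\pi\mathrm ix_1})P\|_2.\tag{5}$$

For a balanced truncation and $i\le n$, the set $A_i$ is a union of $O(M_n^{d-1})$ lattice segments parallel to any given axis. Summing along these segments and using (5), we get

$$|D_i(x)|\le CM_n^{d-1}/|x|,\qquad\|D_i\|_1^2\le CM_n^{d-1/2}.\tag{6}$$

The next proof follows the covering method of [3], [4], with an inequality of Plancherel–Pólya type in place of conditions on the kernel.

*Lemma 1:* If the truncation is balanced, $N(n)^d/n\to0$ and $\|K_n\|_1\to1$, then the procedure is strongly distribution-free.

*Proof:* By (4), $E\|Z_n\|_1\to0$. Changing the $i$th observation changes $\|Z_n\|_1$ by at most $2\|D_i\|_1/n$. By (6), the squares of these bounds sum to $O(n^{-1/(2d)})$. The bounded differences inequality [9] bounds the probability of a deviation $\varepsilon$ from the mean by $2\exp(-c\varepsilon^2n^{1/(2d)})$. Hence

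$$\|Z_n\|_1\to0\quad\text{with probability one.}\tag{7}$$

Partition $\mathbb T^d$ into cubes $Q$ of side $\ell\asymp1/M_n$, so small that $\cos2\pi k\cdot(x-y)\ge1/2$ whenever $x,y\in Q$ and $\|k\|\le M_n$. By (3), $K_n(0)\ge cM_n^d$, so $K_n(x-y)\ge c\ell^{-d}$ for $x,y\in Q$. Put

$$w=\frac1{|K_n|*\mu},\qquad[F]=\ell^d\sum_Q\sup_Q|F|.$$

Since $w\le C\ell^d/\mu(Q)$ on $Q$,

$$\int|F|\,w\,d\mu\le C[F].\tag{8}$$

Let $P$ be a real trigonometric polynomial of degree $O(M_n)$. Then $P=P*V$, where $V=\sum_kv(k/M_n)e_k$ and $v$ is a fixed smooth compactly supported function. Poisson summation gives

$$|V(x)|+M_n^{-1}|\nabla V(x)|\le CM_n^d(1+M_n|x|)^{-d-1}.$$

Therefore

$$[P]\le C\|P\|_1,\qquad[\nabla P]\le CM_n\|P\|_1.\tag{9}$$

Divide each $Q$ into $q^d$ equal subcubes, and compare $P^-$ with its average on each of them. This gives

$$[P^-]\le q^d\|P^-\|_1+C(\ell/q)[\nabla P]\le q^d\|P^-\|_1+Cq^{-1}\|P\|_1.$$

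Letting $n\to\infty$ and then $q\to\infty$, we obtain

$$\sup_y\,[K_n^-(\cdot-y)]\to0.\tag{10}$$

Let $\eta(x)=E(Y\mid X=x)$. The excess risk is the integral of $|\eta|$ over the set where the decision differs from the sign of $\eta$. It is therefore at most $\int|wS_n-\eta|\,d\mu$. Since $ES_n=K_n*(\eta\mu)$ and $K_n=|K_n|-2K_n^-$, inequality (8) yields

$$L_n-L^*\le C[Z_n]+C\sup_y\,[K_n^-(\cdot-y)]+B_n(\eta),$$

where

$$B_n(\eta)=\iint|K_n(x-y)|\,|\eta(y)-\eta(x)|\,w(x)\,\mu(dx)\mu(dy).$$

The first two terms tend to zero with probability one by (7), (9) and (10).

For a continuous $g$, the definition of $w$ together with (8) and (9) gives $B_n(\eta)\le B_n(g)+C\int|\eta-g|\,d\mu$. Put $s(u)=\sum_j(1-\cos2\pi u_j)$. For each $\varepsilon>0$ we have $|g(x)-g(y)|\le\varepsilon+C_\varepsilon s(x-y)$, so $B_n(g)\le\varepsilon+CC_\varepsilon\|sK_n\|_1$. Finally,

$$\|sK_n\|_1\le\int sK_n\,dx+4d\|K_n^-\|_1\to0,$$

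because $m_n(k)\to1$ and $s(0)=0$. Continuous functions are dense in $L^1(\mu)$, so $B_n(\eta)\to0$. ∎

## III. Necessary Conditions

In all our lower bounds $Y$ is independent of $X$ and $EY=\theta\in(0,1/2]$. Then

$$EL_n-L^*=\theta R_n^\theta(\mu),\qquad R_n^\theta(\mu)=P\{S_n(X)<0\}.$$

We write $R_n=R_n^{1/2}$. A category argument of Banach–Steinhaus type allows the unfavorable distribution to depend on $n$. Let $B$ be the torus or a closed ball in it, and let $\mathcal P(B)$ be the space of probability measures on $B$ with the weak topology.

*Lemma 2:* Let the procedure be weakly distribution-free. Fix $\theta$, $B$, $\varepsilon>0$ and a probability measure $\lambda$. There are a nonempty open set $U\subset\mathcal P(B)$ and an $n_0$ such that

$$R_n^\theta(\nu*\lambda)\le\varepsilon\qquad\text{for all }\nu\in U,\ n\ge n_0.$$

*Proof:* For fixed labels, $\{S_n(X)<0\}$ is an open set of points $(X,X_1,\dots,X_n)$. Hence $\nu\mapsto R_n^\theta(\nu*\lambda)$ is lower semicontinuous. The closed sets $\{\nu:\sup_{n\ge m}R_n^\theta(\nu*\lambda)\le\varepsilon\}$, $m\ge1$, cover the compact metrizable space $\mathcal P(B)$. By Baire's theorem one of them has an interior point. ∎

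The set $U$ contains finitely supported measures as well as measures with bounded densities. Unless stated otherwise we take $B=\mathbb T^d$ and $\lambda=\delta_0$.

*Lemma 3:* If the truncation is nested or balanced and the procedure is weakly distribution-free, then $|A_n|/n\to0$.

*Proof:* Suppose that $|A_m|\ge\gamma m$ for some $\gamma>0$ and infinitely many $m$. We claim that for infinitely many $n$ there are a number $a$ and a positive integer $J$, both depending on $n$, with

$$\max_{i\le n}|A_i|\le Ca,\quad\sum_{i\le n}|A_i|\le CaJ,\quad\#\{i\le n:|A_i|\ge a\}\ge cJ,\quad aJ\ge cn^2.\tag{11}$$

In the balanced case take $n=J=m$, and let $a$ be a small multiple of $M_n^d$. In the nested case let $i_0$ maximize $|A_i|(2m-i)^2$ over $1\le i<2m$, and put

$$a=|A_{i_0}|,\qquad J=2m-i_0,\qquad n=i_0+\lfloor J/2\rfloor\in[m,2m).$$

The first two relations in (11) follow from $|A_i|\le aJ^2/(2m-i)^2$, and the last follows from the same bound at $i=m$. The third follows from nestedness. Observe that (11) implies $J=O(n)$ and $n=O(a)$.

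Write $Y_i=\beta_i+(1-\beta_i)\epsilon_i$, with independent Bernoulli($\theta$) variables $\beta_i$ and symmetric signs $\epsilon_i$. With $W_i=D_i(X-X_i)$, we have $nS_n(X)=\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_i\beta_iW_i,\qquad\Sigma_2=\sum_i\epsilon_i(1-\beta_i)W_i.$$

Put $V=\sum_i(1-\beta_i)W_i^2$. We shall choose $\mu$ so that, with constants independent of $\theta$,

$$E|\Sigma_1|\le(C\sqrt\theta+o(1))a,\qquad P\{V\ge ca^2\}\ge c.\tag{12}$$

Given everything but the signs, the Paley–Zygmund inequality shows that $\Sigma_2\le-\sqrt V/2$ with probability at least $3/32$. So (12) and Markov's inequality give $\liminf P\{S_n(X)<0\}\ge c_0>0$ for a fixed small $\theta$. After passing to a subsequence, one of three cases occurs.

*Case 1: $J$ is bounded.* Take $\mu=\delta_0$. Then $W_i=|A_i|$, and (12) follows from (11). This contradicts consistency at $\mu$.

*Case 2: $a/n$ is bounded.* Then $a\asymp J\asymp n$. Take $\mu$ uniform, so that the $W_i$ are independent, with $EW_i=1$ and $EW_i^2=|A_i|$. Thus $E\Sigma_1^2\le C\theta a^2$. Also, $V$ has mean of order $a^2$ and is a sum of independent terms in $[0,Ca^2]$. Hence $EV^2\le Ca^4$, and the Paley–Zygmund inequality completes (12). This again contradicts consistency.

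*Case 3: $J\to\infty$ and $a/n\to\infty$.* Let $z_1,\dots,z_J$ be independent points with a bounded density $g$, and let $\mu$ be their empirical measure. Probabilities now include the choice of these points. By symmetry we may take $X=z_1$.

With probability at least $1-(1-1/(2J))^{cJ}$, some $i$ with $|A_i|\ge a$ has $X_i=z_1$ and $\beta_i=0$. In that event $V\ge a^2$.

The terms of $\Sigma_1$ with $X_i=z_1$ are nonnegative, and their sum has mean $\theta\sum|A_i|/J\le C\theta a$. Let $\Sigma'$ be the sum of the other terms. Its conditional mean given the points is $(\theta n/J)\sum_{b\ge2}K_n(z_1-z_b)$. Conditioning first on all the points and then on $z_1$, we find

$$E\Sigma'^2\le\|g\|_\infty\Big(\sum_{i\le n}|A_i|+\frac{n^2}J\|K_n\|_2^2+n^2\|K_n*g\|_2^2\Big).$$

Since $\|K_n\|_2^2\le n^{-1}\sum|A_i|$ and $\|K_n*g\|_2\le\|g\|_2$, this is $O(an)=o(a^2)$ for fixed $g$.

Thus (12) holds with $c,C$ independent of $g$. We may therefore fix $\theta$ and $c_0$ first, apply Lemma 2 with $\varepsilon=c_0/2$, and then choose $g\,dx\in U$. The empirical measure lies in $U$ with probability tending to one, a contradiction. ∎

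When $|A_n|/n\to0$, errors can be read off from the mean of $S_n$. For $f\ge0$ define

$$\Phi(f,u)=\int\min(f,u^-)\,dx.$$

This functional is jointly positively homogeneous, and it is $1$-Lipschitz in each argument for the $L^1$ norm. If $\theta=1/2$ and $S_n(x)\ge0$, then $(K_n*\mu)^-(x)\le2|Z_n(x)|$. Hence, by (4),

$$R_n(\mu)\ge\Phi(f,K_n*\mu)-o(1)\qquad\text{whenever }\mu\ge f\,dx,\tag{13}$$

uniformly in $\mu$ and $f$.

For a balanced truncation define the *profile*

$$\phi_n(u)=n^{-1}\#\{i\le n:N(i)\ge uM_n\},\qquad u\ge0.$$

By Helly's theorem, every subsequence of $(\phi_n)$ has a pointwise convergent subsequence. Each limit $\phi$ is nonincreasing and vanishes on $(1,\infty)$, and $\int_0^1\phi>0$ by (3).

*Lemma 4:* If the truncation is balanced and the procedure is weakly distribution-free, then every such $\phi$ is continuous on $(0,\infty)$. Moreover, $\phi(\|\cdot\|)$, given the value $\phi(0+)$ at the origin, is positive definite on $\mathbb R^d$.

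*Proof:* Along the subsequence, approximation by Riemann sums gives

$$M_n^{-d}K_n(y/M_n)\to H(y)=\int_{\mathbb R^d}\phi(\|\xi\|)e^{2\pi\mathrm i\xi\cdot y}\,d\xi.$$

Suppose $H(y)<0$. Choose $\alpha\in(0,1)$ with $(1-\alpha)H(y)+\alpha H(0)<0$. Apply Lemma 2 with $\varepsilon=\alpha/2$, and take $\nu=\sum w_j\delta_{x_j}\in U$. The measures

$$\mu_n=\nu*\big((1-\alpha)\delta_0+\alpha\delta_{y/M_n}\big)$$

eventually lie in $U$. Under $\mu_n$, the variable $M_n^{-d}S_n(x_j+y/M_n)$ has variance $O(1/n)$. By (6), its mean tends to $\frac12w_j\{(1-\alpha)H(y)+\alpha H(0)\}<0$. Hence $\liminf R_n(\mu_n)\ge\alpha$, a contradiction.

So $H\ge0$. A bounded integrable function with a nonnegative Fourier transform agrees almost everywhere with a continuous positive definite function. Since $\phi$ is monotone, the assertion follows. ∎

## IV. Procedures on the Circle

In this section $d=1$ and $A_n=\{k:|k|\le N(n)\}$.

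*Theorem 1:* Assume (3). The following are equivalent:

a) the procedure is weakly distribution-free;

b) the procedure is strongly distribution-free;

c) $N(n)/n\to0$ and $\|K_n\|_1\to1$.

*Proof:* Lemma 1 shows that c) implies b), and b) implies a) by bounded convergence. Assume a). Lemma 3 gives $N(n)/n\to0$, so (13) is available.

Applying (13) to $\mu=(\delta_0+\alpha\,dx)/(1+\alpha)$ gives $\Phi(\alpha,K_n+\alpha)\to0$ for each $\alpha>0$. Thus $K_n^-\to0$ in measure. Since $|K_n(x)|\le C/|x|$, there are intervals $I_n=[-r_n,r_n]$ with $r_n\to0$ such that the integral of $K_n^-$ outside $I_n$ tends to zero.

Suppose that $\|K_n^-\|_1\ge\gamma>0$ along a subsequence. We place mass near an atom so that all of this mass is misclassified, using the minimum principle familiar from balayage. The functional

$$\tfrac12\|g\|_2^2+\tfrac12\langle K_n*g,g\rangle+\langle K_n,g\rangle$$

is continuous, convex and coercive, because $m_n\ge0$. It therefore has a minimizer $g_n$ on the cone of nonnegative functions in $L^2(I_n)$. The optimality conditions say that $g_n+K_n*g_n+K_n\ge0$ almost everywhere on $I_n$, with equality where $g_n>0$. Equivalently,

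$$g_n=(K_n+K_n*g_n)^-\quad\text{on }I_n.\tag{14}$$

Hence $K_n^-\le g_n+|K_n*g_n|$ on $I_n$, and

$$\|g_n\|_1\ge\frac{\|K_n^-\|_1-o(1)}{1+\|K_n\|_1}\ge\frac\gamma{2+2\gamma}-o(1).$$

Put

$$f_n=\frac{g_n}{1+\|g_n\|_1},\qquad\lambda_n=\frac{\delta_0+g_n\,dx}{1+\|g_n\|_1}.$$

Then $\int f_n\ge c_0>0$ for large $n$ in the subsequence, and $(K_n*\lambda_n)^-=f_n$ on $I_n$ by (14).

Apply Lemma 2 with $\varepsilon=c_0/2$, and take $\nu=\sum w_j\delta_{x_j}\in U$. Since $r_n\to0$, eventually $\nu*\lambda_n\in U$ and the intervals $x_j+I_n$ are disjoint. On $x_j+I_n$, (6) gives

$$K_n*\nu*\lambda_n=w_j(K_n*\lambda_n)(\cdot-x_j)+O(1).$$

Now (13) with $f=\nu*f_n$ yields $R_n(\nu*\lambda_n)\ge c_0-O(r_n)-o(1)$, a contradiction. ∎

*Corollary:* Let $N$ be a continuous concave function on $[0,\infty)$ with $N(0)=0$ and $N(n)\to\infty$. The procedure is distribution-free, weakly or strongly, if and only if

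$$\frac{N(n)}n\to0\qquad\text{and}\qquad\frac{N(2n)}{N(n)}\to2.\tag{15}$$

*Proof:* Concavity gives (3), with $M_n=N(n)$. The inverse function $b=N^{-1}$ is convex, and uniformly in $u$,

$$\phi_n(u)=\chi_n(u)+O(1/n),\qquad\chi_n(u)=\big(1-b(uM_n)/n\big)_+.$$

On $[0,1]$ the function $\chi_n(u)-(1-u)$ is concave and vanishes at both ends. At $u_n=N(n/2)/N(n)$ its value is $u_n-1/2$. Hence it tends to zero uniformly if and only if $u_n\to1/2$. Since $N(s+1)/N(s)\to1$, this is equivalent to the second condition in (15).

Assume (15). For large $n$ we have $b(2M_n)\le4n$, so by convexity $\chi_n$ has Lipschitz constant at most $3$. The polynomial $F_n=\sum_k(1-|k|/M_n)_+e_k$ is nonnegative and has integral one. The coefficients of $K_n-F_n$ vanish for $|k|>M_n$, are uniformly $o(1)$, and have first differences $O(1/M_n)$. By (5), $\|K_n-F_n\|_1\to0$, and Theorem 1 applies.

Conversely, let the procedure be weakly distribution-free. Theorem 1 gives the first condition in (15). By Lemma 4 and the bound $\chi_n(u)\ge1-u$, every limit profile $\phi$ is continuous and concave on $[0,1]$, with $\phi(0)=1$ and $\phi(1)=0$. Its Fourier transform is nonnegative, so two integrations by parts give

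$$0\le\int_0^1\phi(u)\cos2\pi u\,du=\frac1{4\pi^2}\int_{(0,1)}(1-\cos2\pi u)\,\phi''(du).$$

The measure $\phi''$ is nonpositive on $(0,1)$, and must therefore vanish there. Thus every limit is $(1-u)_+$. The convergence is uniform by monotonicity, and the second condition follows. ∎

For example, $N(n)=n/\log(n+e)$ gives a strongly distribution-free procedure. No power $N(n)=n^t$, $t>0$, gives even a weakly distribution-free one. The corollary excludes $t<1$, and Theorem 1 excludes $t\ge1$.

## V. Arbitrary Orderings of the System

We now allow any dimension and any nested sets. In the next two lemmas the truncation is nested and the procedure is weakly distribution-free, so (13) holds by Lemma 3. The test densities are modulated at a high frequency, as in one step of the construction of a Riesz product.

*Lemma 5:* For each $l\in\mathbb Z^d$, $\ \sup_k|m_n(k+l)-m_n(k)|\to0$.

*Proof:* Otherwise there are $n_j\to\infty$ and $k_j$ such that $m_{n_j}(k_j+l)\to\omega(l)$ for all $l$, with $\omega$ nonconstant. Necessarily $|k_j|\to\infty$, since $m_n\to1$ pointwise. Let $T$ be the operator on $L^2$ with Fourier multiplier $\omega$. For $g\in L^2$, Parseval's identity gives

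$$K_{n_j}*g=g+o(1),\qquad K_{n_j}*\operatorname{Re}(e_{k_j}g)=\operatorname{Re}(e_{k_j}Tg)+o(1)\quad\text{in }L^2.\tag{16}$$

For a complex function $v$ let $E_j(v)=\{\operatorname{Re}(e_{k_j}v)\le-|v|/2\}$. By the Riemann–Lebesgue lemma, the argument of $e_{k_j}v$ is asymptotically uniform under any density carried by $\{v\ne0\}$. Therefore

$$\liminf_j\int_{E_j(v)}f\,dx\ge\frac13\int f\,dx\qquad(0\le f\in L^1).\tag{17}$$

*Case 1: $T$ is unbounded in the $L^1$ norm.* Apply Lemma 2 with $\varepsilon=1/6$, and take $\nu\in U$. Choose $\gamma\in(0,1/8)$ and a partition into $J$ congruent cubes $Q$ such that every probability measure $\mu$ with $\sum_Q|\mu(Q)-\nu(Q)|\le4\gamma$ lies in $U$.

Since $T$ commutes with translations, for each $Q$ there is $g_Q\in L^2$ with $\|g_Q\|_1\le\gamma/J$ and $\int_Q|Tg_Q|>8J$. Let $g=\sum t_Qg_Q$, with $t_Q$ independent and uniform on $[0,1]$. Given the other coefficients, the values of $t_Q$ for which $\int_Q|Tg|<4$ form a set of diameter less than $1/J$. Hence some realization satisfies $\|g\|_1\le\gamma$ and $\int_Q|Tg|\ge4$ for all $Q$. Put

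$$f=\sum_Q\nu(Q)\frac{|Tg|1_Q}{\int_Q|Tg|},\qquad f_j=f+|g|+\operatorname{Re}(e_{k_j}g).$$

Then $f$ is a probability density with $f\le|Tg|/4$. Also $f_j\ge f$ and $\int f_j\le1+2\gamma$, so the normalized $f_j$ lies in $U$. By (16),

$$K_{n_j}*f_j=f+\operatorname{Re}(e_{k_j}Tg)+|g|+o(1).$$

On $E_j(Tg)$ the first two terms sum to at most $-f$. By (13) and (17), the lower limit of $R_{n_j}$ at the normalized $f_j$ is at least $(1/3-\gamma)/(1+2\gamma)>1/6$. This is a contradiction.

*Case 2: $T$ is bounded in the $L^1$ norm.* Then $T$ is convolution with a finite complex measure. Write $Tg=\zeta g+\sigma*g$, where $\zeta$ is a constant and $\sigma(\{0\})=0$. Since $\omega$ is nonconstant, $\sigma\ne0$.

Take a continuous function that vanishes near $0$ and has a nonzero integral against $\sigma$. Testing with it, we find a small closed ball $B$ about $0$ and a $\kappa>0$ such that

$$\int_{B^c}|\sigma*g|\,dx\ge\kappa$$

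for every probability density $g$ on $B$. Let $g$ be any bounded one, and put

$$v=\sigma*g,\qquad g_j=g\,(1+\tfrac12\operatorname{Re}e_{k_j}),\qquad u_j=K_{n_j}*g_j.$$

By (16), $\limsup\big\||\sigma|*u_j\big\|_1\le C_0$, with $C_0$ independent of $g$. Outside $B$ we have $u_j=\frac12\operatorname{Re}(e_{k_j}v)+o(1)$, so (17) gives $\liminf\Phi(|v|/4,u_j)\ge\kappa/12$.

Fix $\alpha\in(0,1/2)$ with $\alpha C_0\le\kappa/24$. Let $\lambda=(\delta_0+\alpha|\sigma|)/z$, where $z$ is the normalizing constant. The density $z\,g_j*\lambda$ is at least $\alpha|v|/2$, and its convolution with $K_{n_j}$ is $y_j=u_j+\alpha|\sigma|*u_j$. Moreover,

$$\Phi(\alpha|v|/2,y_j)\ge2\alpha\,\Phi(|v|/4,y_j)\ge2\alpha\Big(\frac\kappa{12}-\alpha C_0\Big)-o(1)\ge\frac{\alpha\kappa}{12}-o(1).$$

Let $\nu_j$ be the normalized measure $g_j\,dx$. Then $\nu_j\to g\,dx$ in $\mathcal P(B)$, while (13) gives $\liminf R_{n_j}(\nu_j*\lambda)\ge\alpha\kappa/(12z)$. Neither $\lambda$ nor this bound depends on $g$, which contradicts Lemma 2. ∎

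*Lemma 6:* For each integer $p\ge2$, as $n\to\infty$ and $|h|\to\infty$ in any manner,

$$m_n((p-1)h)+m_n((p+1)h)-2m_n(ph)\le2(1-m_n(h))+o(1).\tag{18}$$

*Proof:* It suffices to consider sequences $n_j,h_j$ along which $m_{n_j}(qh_j)\to c_q$ for every integer $q$. For a real trigonometric polynomial $P$ in one variable, put $\tilde P(t)=\sum_qc_q\hat P(q)e^{2\pi\mathrm iqt}$.

Suppose that $P>0$ and $P$ has mean one. For any bounded probability density $g$, the measures with densities $g_j(x)=g(x)P(h_j\cdot x)$ converge weakly to $g\,dx$. By Lemma 5 and Parseval's identity,

$$K_{n_j}*g_j=g\,\tilde P(h_j\cdot x)+o(1)\quad\text{in }L^2.$$

By (13), the lower limit of $R_{n_j}$ at the normalized $g_j$ is at least $\int_0^1\min(P,\tilde P^-)\,dt$. This number does not depend on $g$, so it is zero by Lemma 2. Hence $\tilde P\ge0$.

By scaling and passage to the limit, $\tilde P\ge0$ whenever $P\ge0$. For $P(t)=(1-\cos2\pi t)(1+\cos2\pi pt)$, the inequality $\tilde P(0)\ge0$ reads

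$$1-c_1+c_p-\tfrac12(c_{p-1}+c_{p+1})\ge0,$$

which proves (18). ∎

For nested sets the multiplier $m_n$ has a corner where it reaches zero. The next proof applies (18) at that corner.

*Theorem 2:* If the truncation is nested and the procedure is weakly distribution-free, then $d=1$, $|A_n|=o(n)$, and for every $\varepsilon>0$,

$$A_n\supset\{k:|k|\le n^{1-\varepsilon}\}\qquad\text{for all large }n.\tag{19}$$

Consequently a nested distribution-free procedure exists if and only if $d=1$.

*Proof:* Let $\tau(k)=\#\{i:k\notin A_i\}$. Then $\tau(k)\to\infty$ as $|k|\to\infty$, and nestedness gives

$$m_n(k)=(1-\tau(k)/n)_+.$$

For $n=\tau(k+l)$ we have $m_n(k+l)=0$. So Lemma 5 shows that, for fixed $l$,

$$\tau(k+l)\le(1+o(1))\tau(k)\qquad(|k|\to\infty).\tag{20}$$

Next take $n=\tau(ph)$ in (18). Since $m_n(ph)=0$ and $m_n((p+1)h)\ge0$,

$$(1-o(1))\,\tau(ph)\le\tau((p-1)h)+2\tau(h).$$

By induction on $p$,

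$$\limsup_{|h|\to\infty}\frac{\tau(ph)}{\tau(h)}\le2p-1.\tag{21}$$

Fix $p\ge2$. Every $k$ can be written as $ph+l$ with $|h|\le|k|/p$ and $|l|<p$. By (20) and (21), $\tau(k)\le2p\,\tau(h)$ for all large $|k|$. Iteration gives

$$\tau(k)\le C_p|k|^{\log(2p)/\log p}\qquad(k\ne0).$$

The exponent tends to $1$ as $p\to\infty$, and $k\in A_n$ exactly when $\tau(k)<n$. This proves (19) in every dimension.

Hence $|A_n|\ge n^{d(1-\varepsilon)}$ for large $n$. But $|A_n|=o(n)$ by Lemma 3, so $d=1$. Existence for $d=1$ was shown in Section IV. ∎

## VI. Nonmonotone Truncation

The definition in [11] requires only that the truncation point tend to infinity, so it may also move downward. This freedom changes the answer.

*Theorem 3:* For a norm $\|\cdot\|$ on $\mathbb R^d$, the following are equivalent:

a) some balanced truncation by balls of this norm is weakly distribution-free;

b) there is a continuous nonincreasing function $\psi$ on $[0,\infty)$, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$, such that $\psi(\|\cdot\|)$ is positive definite;

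c) for every $0<t<1/d$, some balanced truncation by balls of this norm, with $M_n\asymp n^t$, is strongly distribution-free.

*Proof:* Lemma 4 shows that a) implies b), with $\psi=\phi/\phi(0+)$ on $(0,\infty)$. Clearly c) implies a).

Assume b). Let $\xi_1,\xi_2,\dots$ be independent variables in $(0,1]$ with $P\{\xi_i\ge u\}=\psi(u)$. Choose numbers $1\le\rho_i\le i^t$ tending to infinity so slowly that $\rho_i^d\,P\{i^t\xi_i<\rho_i\}\to0$. Put

$$N(i)=\max(i^t\xi_i,\rho_i).$$

Then $N(i)\to\infty$. By the strong law of large numbers, (3) and $M_n\asymp n^t$ hold with probability one.

The expectation $ED_i$ differs uniformly by $o(1)$ from $\sum_k\psi(\|k\|/i^t)e_k$. This polynomial is nonnegative by positive definiteness, and it has integral one. Hence $\|EK_n\|_1\to1$.

The proof of (7), applied to the independent random kernels $D_i$, whose radii are at most $n^t$ for $i\le n$, gives $\|K_n-EK_n\|_1\to0$ with probability one. Fix a realization of the $\xi_i$ with all these properties and apply Lemma 1. ∎

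Condition b) can be decided for the usual truncations.

*Euclidean balls:* It holds in every dimension. Take the normalized convolution of the indicator of the ball of radius $1/2$ with itself.

*Cubes:* It holds exactly for $d\le2$. Berens and Xu [1] showed that $(1-\sum_j|x_j|)_+^{2d-1}$ is positive definite on $\mathbb R^d$, and for $d\le2$ the $\ell^1$ and maximum norms are linearly isometric. Misiewicz [10] showed that for $d\ge3$ every continuous positive definite function of the maximum norm is constant.

*Balls of $\ell^p$, $2<p<\infty$, $d\ge3$:* It fails, since Lisitsky and Zastavnyi proved the same statement as Misiewicz for these norms. See [14] and the account in [8].

## VII. Concluding Remarks

The failure of $N(n)=n^t$, $0<t<1$, on the circle cannot be seen with densities. Here $\chi_n(u)=(1-u^{1/t})_+$, so (5) shows that $\|K_n\|_1$ is bounded. If $X$ has a density $f$, it follows with (7) that $L_n-L^*\le\|S_n-\eta f\|_1\to0$ with probability one. Thus bounded norms $\|K_n\|_1$ suffice for densities, whereas arbitrary distributions require the limit to be exactly one.

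For the trigonometric system, the variance condition of [11, theorem 1] reads $n^{-2}\sum_{i\le n}|A_i|^2\to0$. For nested sets it implies $|A_n|=o(\sqrt n)$. By Theorem 2, no nested truncation satisfying that condition is distribution-free.

The nested truncations that are distribution-free give slowly converging density estimates. At the uniform density, the estimate $n^{-1}\sum_iD_i(x-X_i)$ has mean integrated square error $n^{-2}\sum_{i\le n}(|A_i|-1)=n^{-o(1)}$. For the truncations of Theorem 3 this error is $O(n^{td-1})$.

Theorems 1 and 3 are proved under (3), and we do not characterize unbalanced truncations. All results concern form (1), in which the truncation is indexed by the position of an observation in the whole sample. The variant in [11] that counts observations separately within each class is not treated here.

## References

[1] H. Berens and Y. Xu, "$\ell$-1 summability of multiple Fourier integrals and positivity," *Math. Proc. Cambridge Philos. Soc.*, vol. 122, pp. 149–172, 1997.

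[2] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[3] L. Devroye and A. Krzyżak, "An equivalence theorem for $L_1$ convergence of the kernel regression estimate," *J. Statist. Plann. Inference*, vol. 23, pp. 71–82, 1989.

[4] L. P. Devroye and T. J. Wagner, "Distribution-free consistency results in nonparametric discrimination and regression function estimation," *Ann. Statist.*, vol. 8, pp. 231–239, 1980.

[5] W. Greblicki and M. Pawlak, "Classification using the Fourier series estimate of multivariate density functions," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-11, pp. 726–730, 1981.

[6] W. Greblicki and L. Rutkowski, "Density-free Bayes risk consistency of nonparametric pattern recognition procedures," *Proc. IEEE*, vol. 69, pp. 482–483, 1981.

[7] L. Györfi, M. Kohler, and H. Walk, "Weak and strong universal consistency of semi-recursive kernel and partitioning regression estimates," *Statist. Decisions*, vol. 16, pp. 1–18, 1998.

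[8] A. Koldobsky, "Positive definite functions and multidimensional versions of random variables," arXiv:0903.1433, 2009.

[9] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge: Cambridge Univ. Press, 1989, pp. 148–188.

[10] J. Misiewicz, "Positive definite functions on $\ell_\infty$," *Statist. Probab. Lett.*, vol. 8, pp. 255–260, 1989.

[11] L. Rutkowski, "Sequential estimates of probability densities by orthogonal series and their application in pattern classification," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-10, pp. 918–920, 1980.

[12] L. Rutkowski, "Sequential pattern recognition procedures derived from multiple Fourier series," *Pattern Recognition Lett.*, vol. 8, pp. 213–216, 1988.

[13] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–645, 1977.

[14] V. Zastavnyi, "Positive definite functions depending on the norm," *Russian J. Math. Phys.*, vol. 1, pp. 511–522, 1993.
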